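# Limits of Coefficient-Weighted Nearest Neighbors in Gaussian Linear Models: A Square Law for Prediction and an Exponential Gap for Prescription

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Paschalidis prescribe actions using $K$-Nearest Neighbors (K-NN) regression with features weighted by squared regression coefficients, and ask which weights minimize the mean squared error. We answer this question for linear outcomes, standard Gaussian features, and diagonal weights chosen independently of the $N$ samples searched for neighbors. For unit-norm coefficients and bounded noise variance, we find the optimal risk, and weights attaining it, up to an error $O((\log N)^{-1/4})$ that is uniform in the dimension $p$. Up to this error, squared coefficients with $N^2$ samples match the best weights with $N$ samples. The exponent 2 is sharp, and no other nonnegative power of the coefficients has a finite exponent.

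For prescription, the same weights can be very harmful. Unweighted K-NN has vanishing regret once $N/p\to\infty$, for a fixed number of actions with equal group sizes. We construct two-action problems on which squared and risk-optimal weights are both almost as bad as a coin flip up to $N=e^{\Omega(p)}$. The results on squared weights also cover the original robust estimator, fitted on the same sample, when the noise has an atom at zero, the Wasserstein radius is small, and $N/p$ is large.

## 1 Introduction

Consider choosing one of $M$ actions for an individual with features $\mathbf x\in\mathbb R^p$, so as to make a future outcome small. Chen and Paschalidis [1] fit a *Distributionally Robust Linear Regression (DRLR)* [2] to the records of each action. The squared coefficients serve as feature weights for a K-NN predictor, and a softmax of the predictions selects the action. They prove an upper bound on the *Mean Squared Error (MSE)*, and in their Remark 2.2 they raise the problem of finding the weight matrix with the smallest MSE. Their bound cannot rank weight matrices, since for unit-variance features it exceeds $p^2$ at every sample size.

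We determine how much can be gained by changing the weights when the outcomes are linear and the features are Gaussian. For prediction, the worst-case gain is exactly a square root in the sample size. For prescription, the gain can be exponential, and it is obtained by removing the weights.

Both conclusions come from one fact. The average of the neighbors of $\mathbf x$ is centered at a coordinatewise shrinkage of $\mathbf x$, and the weights decide which coordinates shrink least. Prediction benefits from protecting the coordinates with large coefficients. A comparison of actions is unaffected by uniform shrinkage, but is distorted by unequal shrinkage.

A regression-weighted metric was used earlier for diabetes treatment [3]. Gradient weights [4] and the expected gradient outer product [5, 6] extend the idea to nonlinear outcomes, with guarantees in the form of upper bounds. Samworth [7] optimizes the weights of the neighbors, rather than of the features, in fixed dimension. Zhou and Kosorok [8] prove consistency of nearest-neighbor treatment rules, with rates that deteriorate with $p$. Friedman [9] observed that heavily biased nearest-neighbor estimates can classify well in high dimension, and the distinction between prediction and decision quality is central to [10].

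Our calculation of ball probabilities uses the exponential tilting familiar from random coding [11]. Harbuzova, Ordentlich and Polyanskiy [12] recently analyzed the single nearest point of an isotropic Gaussian codebook under an arbitrary quadratic loss. With one neighbor, the best search metric is the loss itself. Averaging many neighbors changes this.

The closest statistical work we know is that of Zavatone-Veth and Pehlevan [13]. By a random energy model calculation, they find that isotropic kernel smoothing on the sphere, with exponentially many samples, shrinks the argument of a single-index target. They leave the MSE as a conjecture. Besides treating a different estimator, our analysis differs in that (i) it proves finite-sample bounds on the MSE; (ii) it is uniform over all dimensions and diagonal metrics, with no restriction on the condition number; (iii) it optimizes over the metric, with a matching lower bound; and (iv) it shows that the optimal metric can fail at prescription.

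Sec. 2 treats prediction and Sec. 3 the prescriptive policy. Sec. 4 gives two examples, and Sec. 5 concludes. All proofs are in the supplementary. The letters $C,c_0$ denote positive absolute constants whose values may change.

## 2 Optimally Weighted K-Nearest Neighbors

Fix one action. We observe $N$ i.i.d. samples $(\mathbf x_i,y_i)$ and an independent query $\mathbf x$.

**Assumption A** *The features and the query are $\mathcal N(\mathbf 0,\mathbf I_p)$, and $y_i=\mathbf x_i^\top\boldsymbol\beta+\epsilon_i$. The noise is independent of the features, with mean zero and variance $\eta^2\in[0,\infty)$.*

**Assumption B** *The weights $\mathbf w\in[0,\infty)^p\setminus\{\mathbf 0\}$ and the number of neighbors $K\le N$ do not depend on the samples or the query. They may depend on $\boldsymbol\beta$, $\eta$ and $N$.*

Choices based on independent data are covered by conditioning. Let $\hat y(\mathbf x)$ be the average response of the $K$ samples with the smallest values of $\sum_jw_j(x_{ij}-x_j)^2$. In this section $\|\boldsymbol\beta\|_2=1$. Set

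$$\mathcal R(\boldsymbol\beta,\mathbf w,N,K)=\mathbb E\big(\hat y(\mathbf x)-\mathbf x^\top\boldsymbol\beta\big)^2,\qquad \ell=\log(N/K).$$

The MSE for a new outcome is $\mathcal R+\eta^2$. Lemma B.1 provides random shrinkage factors $t_j\in[0,1]$, whose definition does not involve $\boldsymbol\beta$, such that

$$\mathcal R=\sum_j\beta_j^2\,\mathbb E\big[x_j^2(1-t_j)^2\big]+V,\qquad 0\le V\le\frac{1+\eta^2}{K}.\tag{1}$$

To describe them, define

$$\phi(u)=\frac12\Big[\log(1+u)-\frac{u}{(1+u)^2}\Big],\qquad \Phi_{\mathbf w}(\lambda)=\sum_j\phi(\lambda w_j).$$

The function $\Phi_{\mathbf w}$ is an increasing bijection of $[0,\infty)$. For $r\ge0$, put

$$D_{\mathbf w}(r)=\sum_j\frac{\beta_j^2}{(1+\lambda w_j)^2},\qquad\text{where }\Phi_{\mathbf w}(\lambda)=r.$$

**Theorem 2.1** *Under Assumptions A and B, for every $r\ge1$,*

$$\mathcal R\ge D_{\mathbf w}(r+r^{3/4})-Cr^{-1/4}\qquad\text{if }\ell\le r,$$

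$$\mathcal R\le D_{\mathbf w}(r-r^{3/4})+Cr^{-1/4}+\frac{1+\eta^2}{K}\qquad\text{if }\ell\ge r.$$

Thus $\ell$ acts as a budget, and dividing the bias in one coordinate by $1+u$ costs $\phi(u)$. The best allocation of a budget $r$ has value

$$D^*(r)=\min\Big\{\sum_j\frac{\beta_j^2}{(1+v_j)^2}:\ \mathbf v\ge\mathbf 0,\ \sum_j\phi(v_j)\le r\Big\}.\tag{2}$$

Write $\mathcal R^*(\boldsymbol\beta,N)=\inf_{\mathbf w,K}\mathcal R(\boldsymbol\beta,\mathbf w,N,K)$ and $e_N=(1+\eta^2)(\log N)^{-1/4}$.

**Theorem 2.2** *For $r>0$, the minimum in (2) is attained at*

$$v_j(r)=\frac{\sqrt{9+4\kappa\beta_j^2}-3}{2},\tag{3}$$

*where $\kappa>0$ solves $\sum_j\phi(v_j)=r$. Under Assumptions A and B, for $N\ge20$,*

$$|\mathcal R^*(\boldsymbol\beta,N)-D^*(\log N)|\le Ce_N.$$

*The choice $K=\lceil\log N\rceil$, $\mathbf w=\mathbf v(\ell-\ell^{3/4})$ has risk at most $\mathcal R^*(\boldsymbol\beta,N)+Ce_N$.*

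The weights (3) are quadratic in small coefficients and linear in large ones. We compare them with pure powers. For $\gamma\ge0$, let $\mathcal R_\gamma(\boldsymbol\beta,N)$ be the risk of $w_j=|\beta_j|^\gamma$ with the best $K$. The choice in [1] is $\gamma=2$, and $\gamma=0$ means unweighted K-NN.

**Theorem 2.3** *Under Assumptions A and B:*

1. *For every $p$, every unit vector $\boldsymbol\beta$ and every $N\ge20$,*
$$\mathcal R_2(\boldsymbol\beta,N^2)\le\mathcal R^*(\boldsymbol\beta,N)+Ce_N.$$

2. *Fix $\eta$. Suppose either that $\gamma=2$ and $0<c<2$, or that $\gamma\ne2$ and $c>0$ is arbitrary. Then there are $\zeta=\zeta(\gamma,c)>0$, unit vectors $\boldsymbol\beta^{(n)}$ of growing dimension, and $N_n\to\infty$ such that, for all large $n$,*
$$\min_{\tilde N\le N_n^c}\mathcal R_\gamma(\boldsymbol\beta^{(n)},\tilde N)\ge\mathcal R^*(\boldsymbol\beta^{(n)},N_n)+\zeta.$$

In [1] the weights are $\hat\beta_j^2$, where $\hat{\boldsymbol\beta}$ minimizes

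$$J(\mathbf b)=\frac1N\sum_i|y_i-\mathbf x_i^\top\mathbf b|+\rho\|(-\mathbf b,1)\|_2$$

on the same sample and $\rho$ is the Wasserstein radius. If the noise consists of outliers, these are the ideal squared weights with overwhelming probability. This is the exact recovery property of $\ell_1$ regression (cf. [14]), and we include a proof for completeness.

**Proposition 2.4** *Let Assumption A hold, with $\alpha=\mathbb P(\epsilon_i=0)$ and $0\le\rho<\alpha\sqrt{2/\pi}$. There are $a,b>0$, depending only on $\alpha$ and $\rho$, such that for any $\boldsymbol\beta$ and any $N\ge ap$, we have $\hat{\boldsymbol\beta}=\boldsymbol\beta$ with probability at least $1-2e^{-bN}$.*

**Remark 2.1** Under these conditions, replacing $\beta_j^2$ by $\hat\beta_j^2$ changes the regrets and error probabilities below by an amount exponentially small in $N$. The same holds for the risk if $\mathbb E\epsilon_i^4<\infty$, by Cauchy–Schwarz and $|\hat y|\le\max_i|y_i|$.

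For general noise, one can use a unit-norm estimate $\bar{\boldsymbol\beta}$ from independent data. Since $\sum_j|\beta_j^2-\bar\beta_j^2|\le2\|\boldsymbol\beta-\bar{\boldsymbol\beta}\|_2$, Eqs. (1) and (2) give part 1 of Theorem 2.3 with the extra term $4\mathbb E\|\boldsymbol\beta-\bar{\boldsymbol\beta}\|_2$.

**Remark 2.2** The restriction to diagonal metrics, which is the form used in [1], matters. The non-diagonal metric $\boldsymbol\beta\boldsymbol\beta^\top$ would reduce a linear problem to one dimension.

## 3 Prescriptive Policy Analysis

Now let there be $M$ independent groups of samples. Group $m$ satisfies Assumptions A and B with coefficient $\boldsymbol\beta_m$, and the query is common to all groups. The randomized policy of [1] takes action $m$ with probability $\pi_m\propto e^{-\xi\hat y_m(\mathbf x)}$. The case $\xi=\infty$ is the deterministic policy. The regret is

$$\mathrm{Reg}=\mathbb E\Big[\sum_m\pi_m\mathbf x^\top\boldsymbol\beta_m-\min_m\mathbf x^\top\boldsymbol\beta_m\Big].$$

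We study this policy without the threshold that [1] uses to retain a patient's current therapy.

When the budget $\ell$ is too small to localize any coordinate, K-NN behaves as a linear predictor. Write $\mathbf W=\mathrm{diag}(\mathbf w)$.

**Theorem 3.1** *Consider a sequence of single-action problems satisfying Assumptions A and B, with $\|\boldsymbol\beta\|_2$ and $\eta$ bounded. Suppose that $\ell\to\infty$ and $\ell\|\mathbf w\|_\infty^2/\|\mathbf w\|_2^2\to0$. Then, with $\lambda=\sqrt{4\ell/3}\,/\|\mathbf w\|_2$,*

$$\hat y(\mathbf x)=\lambda\,\mathbf x^\top\mathbf W\boldsymbol\beta+o_P(\lambda\|\mathbf W\boldsymbol\beta\|_2)+O_P(K^{-1/2}).$$

Equal weights multiply all mean outcomes by the same small number, which preserves their order.

**Theorem 3.2** *Let Assumption A hold in each group, with $M$ fixed, bounded noise variances, and $N$ samples per group. Suppose $p\to\infty$ and $N/p\to\infty$. Use equal weights, $K=\lceil N/\min(N/p,p)\rceil$, and any $\xi\in[\sqrt p,\infty]$. Then $\mathrm{Reg}\to0$, uniformly over $\max_m\|\boldsymbol\beta_m\|_2\le1$.*

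Squared weights instead replace $\beta_j$ by a multiple of $\beta_j^3$. The next section measures the consequences.

## 4 Results on Two Treatment Problems

### 4.1 Random Coefficients

**Theorem 4.1** *Let $M=2$, and draw $\boldsymbol\beta_1,\boldsymbol\beta_2$ independently from $\mathcal N(\mathbf 0,\mathbf I_p/p)$. Given these, let Assumptions A and B hold, with bounded noise variances, weights $w_{mj}=\beta_{mj}^2$, and common deterministic $N$ and $K$. Suppose $p\to\infty$, $K\ge p$, $\ell\to\infty$ and $\ell=o(p/\log^2p)$. Then the probability that the deterministic policy selects the worse action converges to*

$$\frac1\pi\arccos\sqrt{3/5}\approx0.218.$$

The limit is the same for sample sizes ranging from just above linear to nearly exponential in $p$.

### 4.2 Two Blocks of Coefficients

The second example excludes every choice of $K$ and $\xi$. Let $0<\delta\le1/2$, and suppose $q=\delta^2p$ is an integer. Set

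$$\beta_j^2=\frac{\delta}{q}\quad(j\le q),\qquad\beta_j^2=\frac{1-\delta}{p-q}\quad(j>q),\qquad\boldsymbol\beta_1=-\boldsymbol\beta_2=\boldsymbol\beta.\tag{4}$$

The first block has the larger coefficients, but it carries only a fraction $\delta$ of the signal. A fair coin has regret $\sqrt{2/\pi}$.

**Theorem 4.2** *Consider (4) under Assumptions A and B. Suppose group $m$ has $N_m\le e^{\delta^2p/10}$ samples, uses any number $K_m\le N_m$ of neighbors, and has weights proportional to $1$ on the first block and to $\omega_m\in[0,2\delta]$ on the second. Then every policy whose action probabilities are a fixed measurable function of $\hat y_1-\hat y_2$ satisfies*

$$\mathrm{Reg}\ge\sqrt{2/\pi}-C\big(\delta^{1/4}+q^{-1/2}\big).$$

*This covers the softmax policy for every $\xi\in[0,\infty]$. It covers both the squared weights and the optimal weights of Theorem 2.2.*

**Remark 4.1** Fix a small $\delta$ and let $p$ grow. Under the conditions of Proposition 2.4, which allow noiseless data, DRLR-weighted K-NN with the softmax policy is almost as bad as a coin flip throughout $ap\le N\le e^{\delta^2p/10}$. Yet its first stage recovers the coefficients exactly with overwhelming probability. On the same problem, unweighted K-NN has vanishing regret once $N/p\to\infty$.

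## 5 Conclusions

In the Gaussian linear model, squared coefficients are the only nonnegative power weights that uniformly match the optimal diagonal metric after a polynomial increase in sample size, and the sharp exponent is 2. Neither they nor the MSE-optimal weights are safe for prescription, where they can require exponentially more data than equal weights. We have not treated other feature distributions, nonlinear outcomes, or general rules that choose $\mathbf w$ or $K$ from the sample being searched.

# Supplementary

## A Key Concepts

### A.1 Log-Concave Distributions

We use the following known facts.

* **(F1)** Marginals and convolutions of log-concave functions are log-concave [15].
* **(F2)** A standard Gaussian conditioned on a convex set of positive measure has covariance $\preceq\mathbf I$ [16].
* **(F3)** The mean of a unimodal distribution with variance $\sigma^2$ is within $\sqrt3\sigma$ of any mode [17]. Also, any density with variance $\sigma^2$ has supremum at least $1/(\sqrt{12}\sigma)$, the uniform density being extremal.
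* **(F4)** If $\mathbf Z$ is log-concave and $P$ is a quadratic polynomial with $\mathbb E|P(\mathbf Z)|>0$, then $\mathbb P\big(|P(\mathbf Z)|\le z^2\,\mathbb E|P(\mathbf Z)|\big)\le Cz$ for all $z>0$ [18, Theorem 8].

### A.2 The Cost Function

Let $\psi(u)=u/(1+u)$. Direct calculation gives

$$\phi'(u)=\frac{u(u+3)}{2(1+u)^3},\qquad\phi(u)=\frac34\psi(u)^2+\sum_{k\ge3}\frac{\psi(u)^k}{2k}.\tag{5}$$

Hence $\phi\ge\frac34\psi^2$, and $\phi$ is a convex function of $\psi$. Moreover, $\phi(u)\sim\frac34u^2$ as $u\to0$, and $\phi(u)\sim\frac12\log u$ as $u\to\infty$.

Below, $\mathcal E$ is an independent exponential variable of mean one. Note that $\mathbb E[1-e^{-u\mathcal E}]=\psi(u)$.

## B Omitted Lemmas and Proofs

### B.1 The Mean of a Neighbor

Given $\mathbf x$, let $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and define

$$S(\mathbf X)=\frac12\sum_jw_j(X_j-x_j)^2,\qquad F(a)=\mathbb P(S(\mathbf X)\le a).$$

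The function $F$ is continuous, vanishes on $(-\infty,0]$, and increases strictly on $[0,\infty)$. It depends on $\mathbf x$ only through $|\mathbf x|=(|x_1|,\dots,|x_p|)$. It is log-concave by (F1), since $\{(\mathbf X,a):S(\mathbf X)\le a\}$ is convex.

Let $s$ be the $(K+1)$-st smallest of the values $S(\mathbf x_i)$. Put

$$U=F(s),\qquad t_j=1-\frac{\mathbb E_{\mathcal E}F(s-w_j\mathcal E)}{F(s)}.\tag{6}$$

When $K=N$, set $s=\infty$, $U=1$ and $t_j=0$. Let $\nu$ be the law of $\mathbf X$ conditioned on $S(\mathbf X)\le s$.

The mean identity below is a weighted form of the classical recursion that adds two degrees of freedom to a noncentral chi-squared variable.

**Lemma B.1** *The variable $U$ is independent of $\mathbf x$, and $\|\log(1/U)-\ell\|_{L^2}\le2$. Given $(\mathbf x,U)$, the neighbors, in random order, are i.i.d. with law $\nu$. This law has mean $(t_jx_j)_j$ and covariance $\preceq\mathbf I$. Each $t_j$ is a function of $(|\mathbf x|,U)$, and (1) holds.*

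*Proof.* Given $\mathbf x$, the variables $F(S(\mathbf x_i))$ are i.i.d. uniform. Conditioning on their $(K+1)$-st order statistic gives the independence claim and the law of the neighbors.

The variable $\log(1/U)$ is distributed as $\sum_{i=K+1}^N\mathcal E_i/i$, with i.i.d. exponentials $\mathcal E_i$. Its mean lies in $[\ell-\log2,\ell]$ and its variance is at most 1. The covariance bound is (F2).

For $\lambda>0$, let $m(\lambda)=\mathbb Ee^{-\lambda S}$, and let $Q_\lambda$ have density $e^{-\lambda S}/m(\lambda)$ with respect to the standard Gaussian. Completing the square shows that

$$Q_\lambda=\bigotimes_j\mathcal N(\psi_jx_j,\,1-\psi_j),\qquad\psi_j=\psi(\lambda w_j).\tag{7}$$

Therefore

$$\mathbb E\big[(x_j-X_j)e^{-\lambda S}\big]=\frac{x_jm(\lambda)}{1+\lambda w_j}=x_j\,\mathbb Ee^{-\lambda(S+w_j\mathcal E)}.$$

By uniqueness of Laplace transforms of finite signed measures,

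$$\mathbb E\big[(x_j-X_j)\mathbf 1\{S\le s\}\big]=x_j\,\mathbb E_{\mathcal E}F(s-w_j\mathcal E).$$

Dividing by $F(s)$ gives the mean of $\nu$.

Given $(\mathbf x,U)$, the prediction thus has mean $\sum_j\beta_jt_jx_j$ and variance at most $(\|\boldsymbol\beta\|_2^2+\eta^2)/K$. By (6), the $t_j$ are functions of $(|\mathbf x|,U)$. Given $(|\mathbf x|,U)$, the signs of the $x_j$ are independent and uniform. The cross terms in the squared bias therefore have mean zero, which proves (1). $\square$

### B.2 Bounding the Shrinkage

For $a\ge0$, put $\Lambda(a)=\log F(s)-\log F(s-a)\in[0,\infty]$. This function is convex, $\Lambda(0)=0$, and

$$t_j=\mathbb E_{\mathcal E}\big[1-e^{-\Lambda(w_j\mathcal E)}\big].$$

If $K=N$, we take $\Lambda=0$.

**Lemma B.2** *Fix $\lambda>0$, and write $\Phi=\Phi_{\mathbf w}(\lambda)$ and $\psi_j=\psi(\lambda w_j)$. There is a function $H_\lambda$ of $(|\mathbf x|,U)$ such that*

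$$\mathbb E\big(H_\lambda-(\Phi-\ell)\big)^2\le64(1+\Phi),\tag{8}$$

*and the following hold.*

*(a) If $H_\lambda\le0$, then $t_j\ge\psi_j$ for all $j$.*

*(b) If $H_\lambda\ge h>0$, then $\Lambda(a)\le\lambda a$ for $0\le a\le h/\lambda$, and $t_j\le\psi_j/(1-e^{-h})$ for all $j$.*

*Proof.* The function $G(a)=e^{-\lambda a}F(a)$ is continuous and log-concave, and it vanishes at $0$ and at infinity. Let $s_\lambda$ be its smallest maximizer, and set

$$H_\lambda=\log F(s)-\log F(s_\lambda).$$

If $H_\lambda\le0$, then $s\le s_\lambda$, so $G(s-a)\le G(s)$ for all $a\ge0$. This says $\Lambda(a)\ge\lambda a$, which gives (a).

For (b) we may assume $s<\infty$. Since $G(s)\le G(s_\lambda)$, we have $\lambda(s-s_\lambda)\ge H_\lambda\ge h$. For $a\le h/\lambda$ it follows that $s-a\ge s_\lambda$. Hence $G(s-a)\ge G(s)$, that is, $\Lambda(a)\le\lambda a$. Consequently

$$1-e^{-\Lambda(a)}\le\frac{1-e^{-\lambda a}}{1-e^{-h}}\qquad\text{for all }a\ge0,$$

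because the right side exceeds 1 when $a>h/\lambda$. Taking $a=w_j\mathcal E$ and averaging gives (b).

It remains to prove (8). Fix $\mathbf x$, and let $Y=\lambda S(\mathbf X)+\mathcal E$ with $\mathbf X\sim Q_\lambda$. Its density is

$$g(y)=\mathbb E_{Q_\lambda}\big[e^{-(y-\lambda S)}\mathbf 1\{\lambda S\le y\}\big]=\frac{e^{-y}F(y/\lambda)}{m(\lambda)}.$$

This density is log-concave, is at most 1, and has mode $y_*=\lambda s_\lambda$. By (7), its variance is

$$\sigma^2=1+\sum_j\Big[\tfrac12\psi_j^2+\psi_j^2(1-\psi_j)x_j^2\Big].$$

Also by (7), the relative entropy of $Q_\lambda$ with respect to the standard Gaussian is

$$I=-\lambda\mathbb E_{Q_\lambda}S-\log m(\lambda)=\Phi+\frac12\sum_j\psi_j^2(x_j^2-1).$$

Evaluating $g$ at its mode gives

$$-\log F(s_\lambda)=I-1+(\mathbb EY-y_*)-\log g(y_*).$$

By (F3), $|\mathbb EY-y_*|\le\sqrt3\sigma$ and $0\le-\log g(y_*)\le\log(\sqrt{12}\sigma)$. Since $\sigma\ge1$, we get $|-\log F(s_\lambda)-I|\le3\sigma$.

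Now average over $\mathbf x$. Using $\sum_j\psi_j^2\le4\Phi/3$,

$$\mathbb E\sigma^2\le1+2\Phi,\qquad\mathbb E(I-\Phi)^2=\tfrac12\sum_j\psi_j^4\le\tfrac23\Phi.$$

Hence $\|-\log F(s_\lambda)-\Phi\|_{L^2}\le6\sqrt{1+\Phi}$. Adding the bound on $\log(1/U)$ from Lemma B.1 proves (8). $\square$

### B.3 Proof of Theorem 2.1

For any event $\mathcal B$, Cauchy–Schwarz gives $\mathbb E[x_j^2\mathbf 1_{\mathcal B}]\le\sqrt{3\mathbb P(\mathcal B)}$.

Suppose $\ell\le r$. Choose $\lambda$ with $\Phi_{\mathbf w}(\lambda)=r+r^{3/4}$, and set $h=r^{3/4}/2$. By (8) and Chebyshev's inequality, $\mathbb P(H_\lambda<h)\le Cr^{-1/2}$. Off this event, Lemma B.2(b) and $t_j\le1$ give $t_j\le\psi_j+e^{-h}$. Thus

$$\mathbb E\big[x_j^2(1-t_j)^2\big]\ge(1-\psi_j)^2-2e^{-h}-Cr^{-1/4}.$$

Substituting into (1) proves the lower bound.

Suppose $\ell\ge r$. The case $r=1$ follows from (1), since $D_{\mathbf w}(0)=1$. For $r>1$, choose $\lambda$ with $\Phi_{\mathbf w}(\lambda)=r-r^{3/4}$. By (8), $\mathbb P(H_\lambda>0)\le Cr^{-1/2}$. Lemma B.2(a) then gives

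$$\mathbb E\big[x_j^2(1-t_j)^2\big]\le(1-\psi_j)^2+Cr^{-1/4},$$

and (1) proves the upper bound. $\square$

### B.4 Proof of Theorem 2.2

By (5),

$$\frac{d}{dv}\Big[\phi(v)+\frac{\kappa\beta_j^2}{4(1+v)^2}\Big]=\frac{v(v+3)-\kappa\beta_j^2}{2(1+v)^3}.$$

So (3) globally minimizes the Lagrangian of (2). As $\kappa$ increases from 0 to $\infty$, the sum $\sum_j\phi(v_j)$ increases continuously from 0 to $\infty$. The $\kappa$ that makes the constraint tight therefore exists and gives a minimizer.

Next, take a minimizer for budget $r$ and multiply each $\psi(v_j)$ by $\theta\in[0,1]$. By convexity of $\phi$ in $\psi$, the new cost is at most $\theta r$. Since $(1-\theta t)^2\le\theta(1-t)^2+1-\theta$, we obtain

$$D^*(\theta r)\le D^*(r)+1-\theta.\tag{9}$$

For the lower bound, apply Theorem 2.1 with $r=\log N$, which is allowed for every $K$. Then $D_{\mathbf w}\ge D^*$ and (9) give $\mathcal R^*\ge D^*(\log N)-Ce_N$.

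For the stated choice of $K$, set $r_N=\ell-\ell^{3/4}>0$. With $\mathbf w=\mathbf v(r_N)$ we have $D_{\mathbf w}(r_N)=D^*(r_N)$. Also, $0\le1-r_N/\log N\le C(\log N)^{-1/4}$. Theorem 2.1 with $r=\ell$, followed by (9), gives $\mathcal R\le D^*(\log N)+Ce_N$. $\square$

### B.5 Proof of Theorem 2.3

*Part 1.* For $u,v\ge0$, put $a=1/(1+v)$ and $z=(1+u)a^2$. Since $4\phi(v)=-2\log a-2a+2a^2$,

$$4\phi(v)+ua^2-\log(1+u)=(z-1-\log z)+(1-a)^2\ge0.$$

Equivalently,

$$\phi(v)+\frac{u}{4(1+v)^2}\ge\frac{\phi(u)}2+\frac{u}{4(1+u)^2}.\tag{10}$$

Let $\boldsymbol\beta^2=(\beta_j^2)_j$. Take $u_j=\lambda\beta_j^2$ with $\sum_j\phi(u_j)=2r$, and let $\mathbf v$ solve (2). Summing (10) over $j$ gives

$$r+\frac\lambda4D^*(r)\ge r+\frac\lambda4D_{\boldsymbol\beta^2}(2r).$$

Thus $D_{\boldsymbol\beta^2}(2r)\le D^*(r)$ for all $r>0$.

Use $N^2$ samples and $K=\lceil\log N\rceil$, so that $\ell=2\log N-\log K$. Theorem 2.1, the last inequality, and (9) give

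$$\mathcal R_2(\boldsymbol\beta,N^2)\le D^*\big((\ell-\ell^{3/4})/2\big)+Ce_N\le D^*(\log N)+Ce_N.$$

Theorem 2.2 completes part 1.

*Part 2.* It suffices to find a unit vector $\mathbf b$ and $r>0$ such that, for the coefficient $\mathbf b$ and the weights $w_j=|b_j|^\gamma$,

$$D_{\mathbf w}(cr)>D^*(r).\tag{11}$$

Indeed, let $\boldsymbol\beta^{(n)}=n^{-1/2}(\mathbf b,\dots,\mathbf b)$ consist of $n$ copies, and let $N_n=\lceil e^{nr}\rceil$. The replicated problem satisfies $D^{(n)}_{\mathbf w}(na)=D_{\mathbf w}(a)$ and $D^{*(n)}(nr)\le D^*(r)$.

Theorem 2.2 gives $\limsup_n\mathcal R^*(\boldsymbol\beta^{(n)},N_n)\le D^*(r)$. Theorem 2.1 with parameter $c\log N_n$, together with continuity of $D_{\mathbf w}$, bounds the risk of the power weights below by $D_{\mathbf w}(cr)-o(1)$. This holds uniformly over $K\le\tilde N\le N_n^c$. We may take $\zeta$ to be half the gap in (11).

Suppose $\gamma=2$ and $c<2$. Let $\mathbf b^2=(A,1)/(A+1)$. The squared weights satisfy

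$$D_{\mathbf w}\big(\phi(A)+\phi(1)\big)>\frac1{4(A+1)}.$$

The allocation $\mathbf v=(3\sqrt A-1,\,2)$ shows that

$$D^*(r)\le\frac2{9(A+1)}\qquad\text{for }r=\phi(3\sqrt A-1)+\phi(2).$$

As $A\to\infty$, $(\phi(A)+\phi(1))/r\to2$. Since $D_{\mathbf w}$ is nonincreasing, (11) holds for large $A$.

Suppose $\gamma\ne2$. For fixed $\mathbf b$ and positive $\mathbf w$, as $r\to0$,

$$1-D_{\mathbf w}(r)\sim2\sqrt{4r/3}\ \frac{\langle\mathbf b^2,\mathbf w\rangle}{\|\mathbf w\|_2}.$$

Hence

$$\frac{1-D_{\mathbf w}(cr)}{1-D_{\mathbf b^2}(r)}\to\sqrt c\,\cos\angle(\mathbf b^2,\mathbf w).$$

Take $\mathbf b\propto(1,a,\dots,a)$, with $k$ entries equal to $a=k^{-1/(2+\gamma)}$. Then

$$\cos\angle(\mathbf b^2,\mathbf w)=\frac2{\sqrt{(1+a^{2-\gamma})(1+a^{\gamma-2})}}\to0\qquad(k\to\infty).$$

Choose $k$ so that the cosine is below $c^{-1/2}$, and then choose $r$ small. This gives $D_{\mathbf w}(cr)>D_{\mathbf b^2}(r)\ge D^*(r)$. $\square$

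### B.6 Proof of Proposition 2.4

Condition on the noise, and let $\mathcal I=\{i:\epsilon_i=0\}$. The penalty is $\rho$-Lipschitz and the absolute value is convex. So for every unit vector $\mathbf d$ and every $t>0$,

$$\frac{J(\boldsymbol\beta+t\mathbf d)-J(\boldsymbol\beta)}{t}\ge\frac{|\mathcal I|}N\sqrt{\frac2\pi}-\frac\Gamma N-\rho,$$

where

$$\Gamma=\sup_{\|\mathbf d\|_2=1}\sum_{i\in\mathcal I}\Big(\sqrt{\tfrac2\pi}-|\mathbf x_i^\top\mathbf d|\Big)+\Big\|\sum_{i\notin\mathcal I}\mathrm{sign}(\epsilon_i)\mathbf x_i\Big\|_2.$$

Symmetrization and contraction bound the expectation of the first term by $2\sqrt{Np}$. The second has expectation at most $\sqrt{Np}$. Since $\Gamma$ is $\sqrt N$-Lipschitz in the features, Gaussian concentration gives $\Gamma/N\le3\sqrt{p/N}+z$ with probability at least $1-e^{-Nz^2/2}$.

Hoeffding's inequality gives $|\mathcal I|/N\ge\alpha-z$ with probability at least $1-e^{-2Nz^2}$. Take $z=(\alpha\sqrt{2/\pi}-\rho)/4$ and $N\ge9p/z^2$. On both events the difference quotient is at least $z$, so $\boldsymbol\beta$ is the unique minimizer. $\square$

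### B.7 Proofs of Theorems 3.1, 3.2 and 4.1

*Proof of Theorem 3.1.* The hypothesis gives $\lambda\|\mathbf w\|_\infty\to0$. For fixed $z\in(0,1)$, it follows that

$$\Phi_{\mathbf w}((1\pm z)\lambda)=(1\pm z)^2\ell\,(1+o(1)).$$

By (8), with probability tending to one, $H_{(1-z)\lambda}\le0$ and $H_{(1+z)\lambda}\ge z\ell$. Since $z$ is arbitrary, Lemma B.2 shows that

$$\max_{j:w_j>0}\Big|\frac{t_j}{\lambda w_j}-1\Big|\to0\quad\text{in probability}.$$

If $w_j=0$, then $t_j=0$. The event $\mathcal B_z$ that the maximum is at most $z$ depends only on $(|\mathbf x|,U)$. Averaging over signs gives

$$\mathbb E\Big[\mathbf 1_{\mathcal B_z}\Big(\sum_j\beta_j(t_j-\lambda w_j)x_j\Big)^2\Big]\le z^2\lambda^2\|\mathbf W\boldsymbol\beta\|_2^2.$$

This controls the conditional mean of $\hat y$. Its conditional variance is $O(1/K)$ by Lemma B.1. $\square$

*Proof of Theorem 3.2.* Take any sequence of admissible coefficients. The choice of $K$ gives $K\ge p$, $\ell\to\infty$ and $\ell\le\log p$. Theorem 3.1 applies with the common value $\lambda=\sqrt{4\ell/(3p)}$. Since $\lambda^2K\to\infty$,

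$$\max_m\big|\hat y_m/\lambda-\mathbf x^\top\boldsymbol\beta_m\big|\to0\quad\text{in probability}.$$

The softmax satisfies $\sum_m\pi_m\hat y_m\le\min_m\hat y_m+(\log M)/\xi$. So the integrand defining the regret is at most

$$2\max_m\big|\hat y_m/\lambda-\mathbf x^\top\boldsymbol\beta_m\big|+\frac{\log M}{\xi\lambda},$$

which tends to zero in probability. The integrand also lies between $0$ and $2\max_m|\mathbf x^\top\boldsymbol\beta_m|$, which is bounded in $L^2$. Its expectation therefore tends to zero. $\square$

*Proof of Theorem 4.1.* Let $\boldsymbol\beta_m^3$ denote the vector of cubes. In probability,

$$p\|\mathbf w_m\|_2^2\to3,\qquad p^2\|\boldsymbol\beta_m^3\|_2^2\to15,$$

and $\|\mathbf w_m\|_\infty\le3(\log p)/p$ with probability tending to one. Theorem 3.1 therefore applies conditionally on the coefficients, with $\lambda_m\sim\frac23\sqrt{\ell p}$. The signal has order $\sqrt{\ell/p}$, which dominates $K^{-1/2}$. Thus

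$$\tfrac32\sqrt{p/\ell}\,(\hat y_1-\hat y_2)=p\,\mathbf x^\top(\boldsymbol\beta_1^3-\boldsymbol\beta_2^3)+o_P(1).$$

By the law of large numbers, this variable and $\mathbf x^\top(\boldsymbol\beta_1-\boldsymbol\beta_2)$ converge jointly to centered Gaussians with variances 30 and 2 and covariance 6. Their correlation is $\sqrt{3/5}$, so their signs differ with limiting probability $\pi^{-1}\arccos\sqrt{3/5}$. $\square$

### B.8 Proof of Theorem 4.2

We may assume that $q$ exceeds an absolute constant, since otherwise the bound is trivial. Let subscripts $A$ and $B$ denote the two blocks, and let $n=p-q$. Scale the weights to equal 1 on block $A$.

Let $\mathbf Z$ be the sum of the two groups' average neighbor feature vectors. Then

$$\hat y_1-\hat y_2=\boldsymbol\beta^\top\mathbf Z+\bar\epsilon,$$

where $\bar\epsilon$ is independent of $(\mathbf x,\mathbf Z)$. Write $\pi_2-\pi_1=f(\hat y_1-\hat y_2)$, so that $|f|\le1$. We have

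$$\mathrm{Reg}=\sqrt{2/\pi}-\mathbb E\big[\mathbf x^\top\boldsymbol\beta\,f(\boldsymbol\beta^\top\mathbf Z+\bar\epsilon)\big].$$

The term $\mathbf x_A^\top\boldsymbol\beta_A$ contributes at most $\sqrt\delta$ to the expectation. It remains to bound the contribution $\Gamma_B$ of $\mathbf x_B^\top\boldsymbol\beta_B$.

**Step 1: rotation.** The law of $(\mathbf x,\mathbf Z)$ is invariant under orthogonal maps acting within the blocks. We may therefore replace $\boldsymbol\beta$ by $(\sqrt\delta\,\Theta_A,\sqrt{1-\delta}\,\Theta_B)$, where $\Theta_A,\Theta_B$ are independent uniform unit vectors, independent of $(\mathbf x,\mathbf Z,\bar\epsilon)$.

Condition on $(\mathbf x,\mathbf Z,\bar\epsilon)$. Let $T_A=\Theta_A^\top\mathbf Z_A/\|\mathbf Z_A\|_2$, and define $T_B$ likewise. Then $\mathbb ET_B=0$, $\mathbb ET_B^2=1/n$, and

$$\mathbb E[\Theta_B^\top\mathbf x_B\mid T_B]=\chi T_B,\qquad\chi=\frac{\mathbf x_B^\top\mathbf Z_B}{\|\mathbf Z_B\|_2}.$$

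The density of $T_A$ is proportional to $(1-t^2)^{(q-3)/2}$ on $[-1,1]$. It is unimodal with maximum at most $\sqrt q/2$, so its total variation is at most $\sqrt q$. Consequently

$$g(z)=\mathbb E_{T_A}f\big(z+\sqrt\delta\,\|\mathbf Z_A\|_2T_A+\bar\epsilon\big)$$

is bounded by 1 and has Lipschitz constant at most $\sqrt q/(\sqrt\delta\|\mathbf Z_A\|_2)$.

The conditional contribution to $\Gamma_B$ is

$$\sqrt{1-\delta}\,\chi\,\mathbb E\big[T_B\,g(\sqrt{1-\delta}\,\|\mathbf Z_B\|_2T_B)\big].$$

Bound this once using $|g|\le1$, and once by subtracting $g(0)$ and using the Lipschitz constant. The result is

$$|\Gamma_B|\le\mathbb E\min\Big\{\frac{\|\mathbf x_B\|_2}{\sqrt n},\ \frac{|\mathbf x_B^\top\mathbf Z_B|/n}{\sqrt\delta\,\|\mathbf Z_A\|_2/\sqrt q}\Big\}.\tag{12}$$

**Step 2: a typical event.** Let $\mathcal G$ be the event that $\|\mathbf x_A\|_2^2\ge q/2$, that $\|\mathbf x_B\|_2^2\le2n$, and that in both groups $U\ge e^{-q}$ and $H_1\ge1$. Here $H_1$ is the variable of Lemma B.2 at $\lambda=1$.

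In each group, $\Phi_{\mathbf w}(1)\ge q\phi(1)\ge q/5\ge2\ell$. Lemma B.1, Eq. (8) and Chebyshev's inequality give $\mathbb P(\mathcal G^c)\le C/q$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cq^{-1/2}$ to (12).

**Step 3: unequal shrinkage.** Fix a group, and let $t_A,t_B$ be its shrinkage factors on the two blocks. We claim that on $\mathcal G$,

$$t_B\le7\omega t_A\le14\delta t_A.\tag{13}$$

This is trivial if $\omega=0$ or $K=N$. Otherwise let $Y=s-S(\mathbf X)$ with $\mathbf X\sim\nu$. Then $\mathbb P(Y\ge a)=e^{-\Lambda(a)}$, and (6) gives

$$t_A=\mathbb Ee^{-Y},\qquad t_B=\mathbb Ee^{-Y/\omega}.$$

By Lemma B.2(b), $\Lambda(1)\le1$. Hence

$$t_A\ge e^{-1}\big(1-e^{-\Lambda(1)}\big)\ge\Lambda(1)/(2e).$$

Convexity gives $\Lambda(a)\le a\Lambda(1)$ on $[0,1]$, so

$$\mathbb E[e^{-Y/\omega};\,Y<1]=\mathbb P\big(Y<\min(\omega\mathcal E,1)\big)\le\omega\Lambda(1).$$

For $Y\ge1$, since $\omega\le1$, we have $e^{-Y/\omega}\le e^{1-1/\omega}e^{-Y}\le\omega e^{-Y}$. Thus $t_B\le(2e+1)\omega t_A$, which proves (13).

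**Step 4: comparing the blocks.** Condition on $\mathbf x$ and on both groups' values of $U$, within $\mathcal G$. By Lemma B.1 and (F1), $\mathbf Z$ is log-concave. Its mean is $(\tau_A\mathbf x_A,\tau_B\mathbf x_B)$, where $\tau_A,\tau_B$ are the sums of the two groups' shrinkage factors. Its covariance is $\preceq v\mathbf I$, with $v=1/K_1+1/K_2$.

Put $\mu=\tau_A+\sqrt v$. By (13) and $n\ge2/\delta^2$,

$$\frac{\mathbb E|\mathbf x_B^\top\mathbf Z_B|}{n}\le2\tau_B+\sqrt{2v/n}\le28\delta\mu.\tag{14}$$

Under either group's $\nu$, the density of $\mathbf X_A$ is at most $(2\pi)^{-q/2}/U\le(2\pi)^{-q/2}e^q$. Its differential entropy is therefore at least $\frac q2\log(2\pi)-q$. The Gaussian maximum entropy bound says that this entropy is at most $\frac q2\log\big(2\pi e\,\mathrm{tr}\,\mathrm{Cov}(\mathbf X_A)/q\big)$. Hence $\mathrm{tr}\,\mathrm{Cov}(\mathbf X_A)\ge e^{-3}q$, and

$$\mathbb E\|\mathbf Z_A\|_2^2\ge\tau_A^2q/2+e^{-3}qv\ge c_0q\mu^2.$$

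By (F4), $\mathbb P\big(\|\mathbf Z_A\|_2\le z\mu\sqrt q\big)\le Cz$ for all $z>0$.

On this small-ball event, bound the minimum in (12) by $\sqrt2$. Off it, use the second entry and (14). The conditional expectation of the minimum is then at most $Cz+28\sqrt\delta/z$. Taking $z=\delta^{1/4}$ and adding the contribution from Step 2 gives

$$|\Gamma_B|\le C(\delta^{1/4}+q^{-1/2}),$$

which proves the regret bound.

**Step 5: the named weights.** For two actions, the softmax depends only on $\hat y_1-\hat y_2$. The squared weights have

$$\omega=\frac{(1-\delta)q}{\delta(p-q)}=\frac\delta{1+\delta}.$$

For the weights (3) with $r\le\log N_m\le q/10$, the constraint $q\phi(v_A)\le r$ forces $v_A\le1$. Since $v_j(v_j+3)=\kappa\beta_j^2$,

$$\frac{v_B}{v_A}=\frac\delta{1+\delta}\cdot\frac{v_A+3}{v_B+3}\le\frac{4\delta}3.$$

Both choices satisfy $\omega\le2\delta$. $\square$
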